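# The Optimal Tracking Error of Sparse Adaptive Filters with Limited Memory and Its Half-Nat Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Proportionate gains and zero attractors help an adaptive filter to follow a sparse system. We determine how much can be gained by these or any other devices of similar cost, for independent white Gaussian regressors and Gaussian noise at a bounded signal-to-noise ratio (SNR). The system is long and slowly varying, with i.i.d., stationary, individually weak taps. If the memory of a filter, in bits, is small compared with the squared coherence time of the system, its steady state excess mean square error (EMSE) is asymptotically at least the root of a scalar equation. When the remote past is irrelevant for prediction, a bounded number of words per tap suffices to approach this root. The root is explicit for a system with $k$ active taps out of $L$, $\sqrt L\le k=o(L)$, which are born and die at random. As first $L$ and then the SNR grow, the normalized EMSE can be driven to zero if and only if the positions of the new taps carry at most half a nat per sample. For active taps equal to $\pm1$, a zero attracting proportionate algorithm of complexity $O(L)$ comes arbitrarily close to the optimum within $O(k\ln(L/k))$ samples.

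## I. Introduction

Echo paths and multipath channels often have long impulse responses in which only a few taps are active, and the active set changes with time. Two devices are widely used to exploit this structure. The proportionate normalized LMS (PNLMS) algorithm [1] and its variants [2] give larger step sizes to larger taps. Zero attracting algorithms [3] pull small taps towards the origin. Das and Chakraborty [4] combined the two in the ZA-PNLMS algorithm, in order to obtain both fast convergence and a small steady state EMSE, and gave an approximate analysis of its mean. Tracking analyses such as [5] likewise treat one algorithm at a time. They leave open how small the EMSE can be made by any algorithm of this kind, and whether a combination of the two devices reaches that value.

The closest earlier results concern fixed systems. Bayesian online learning [6] was applied to sparse vectors by Rossi, Kabashima and Inoue [7], who derived its learning curve by methods of statistical physics. Manoel *et al.* [8] analyzed a mini-batch version, together with the best procedure that passes only posterior marginals from one batch to the next. In both works a constant fraction of the taps is active, and each tap is described by a scalar Gaussian channel, as it will be here. Message passing algorithms for changing supports are given in [9], [10]. Lower bounds for arbitrary algorithms with limited memory [11], [12] give orders of magnitude for a fixed unknown vector.

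In this paper we find the optimal steady state tracking error with its exact leading constant. We adopt the independence assumption of adaptive filter theory as an exact model, with white Gaussian regressors, Gaussian noise and bounded SNR.

- For a slowly varying system with i.i.d., stationary, individually weak taps, Theorem 1 bounds the EMSE of every filter with $o(\tau^2)$ bits of memory, where $\tau$ is the coherence time. The update rule and its running time are unrestricted.
- Theorem 2 shows that the bound is attained when the remote past is irrelevant for prediction.
- Corollary 1 evaluates the bound for sparse systems whose taps are born and die, and exhibits a threshold at half a nat per sample.
- Theorem 3 shows that, for $\pm1$ active taps, a simple zero attracting proportionate algorithm comes arbitrarily close to the bound.

The constant one half also appears as the limiting spectral efficiency of a bank of matched filters in CDMA [13]. The main difficulty here is to show that no other use of the memory does better. We use the I-MMSE relation [14], [15] and, in the spirit of [16], weak side observations that regularize a posterior law. The central step is Lemma 2, which is free of the dimension and assumes no independence between the taps.

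## II. Problem Formulation and Proposed Algorithm

The desired response is
$$d(n)=a(n)^Tx(n)+v(n),$$
where $a(n)\in\mathbb R^L$ is the unknown system, the regressors $x(n)$ are i.i.d. $\mathcal N(0,I)$, and the noise $v(n)$ is i.i.d. $\mathcal N(0,\sigma^2)$. The three processes are independent.

A *$B$-bit filter* has a state $S(n)$ with at most $2^B$ values, and $S(0)$ is fixed. The next state is any function of $n$, $S(n)$, $x(n)$, $d(n)$ and independent random numbers. The weight vector $w(n)$ is any function of $n$ and $S(n)$. The output error is $e(n)=d(n)-w(n)^Tx(n)$, and the steady state EMSE is
$$\xi=\limsup_{N\to\infty}\frac1N\sum_{n<N}E\|a(n)-w(n)\|^2 .$$
With words of $O(\ln L)$ bits, the algorithms of [1]–[4] all have $B=O(L\ln L)$.

Our main example is the following *birth–death model*. At each sample, each tap is independently redrawn with probability $\alpha$. A redrawn tap is zero with probability $1-p$, and otherwise has a fixed amplitude law $\pi$ on $[-1,1]\setminus\{0\}$. The process is stationary. We put $k=pL$ and $\ell=\ln(1/p)$, and let $L\to\infty$ with
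$$k\to\infty,\qquad p\to0,\qquad \sigma^2/k\to\nu\in(0,\infty),\qquad \alpha k\ell\to R\in(0,\infty).\tag{1}$$
About $\alpha k$ taps are born per sample, and locating one takes about $\ell$ nats. Thus $R$ is the rate, in nats per sample, at which new positions are produced.

The proposed algorithm is meant for this model with active taps $\pm1$. Fix $0<\varepsilon\le1/10$, and set
$$\delta_g=p^{1+4\varepsilon},\qquad y_{\max}=(1+5\varepsilon)\ell,\qquad \psi(y)=\operatorname{sgn}(y)\min\{1,\ \delta_g(e^{|y|}-1)\}.$$
Tap $i$ keeps a number $y_i\in[-y_{\max},y_{\max}]$. The weight vector $w$ is the projection of $(\psi(y_i))_i$ onto the ball of radius $\sqrt{2k}$, and it is held fixed over blocks of $W$ samples. At the end of a block we compute
$$V=\frac1W\sum_ne(n)^2,\qquad \theta=\frac WV,\qquad r=w+\frac1W\sum_ne(n)x(n),\tag{2}$$
and update
$$z_i=y_i+\theta r_i,\qquad y_i\leftarrow\operatorname{sgn}(z_i)\min\{y_{\max},\ (|z_i|-\theta/2)_+\}.\tag{3}$$

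Both devices of [4] are present. Below saturation $\psi'=|\psi|+\delta_g$, which is a proportionate gain. The shrinkage in (3) is the zero attractor $-(\theta/2)\operatorname{sgn}(\cdot)$, stopped at the origin. Unlike in [4], the update acts on $y_i$, is done in blocks, and is normalized by the error power. The exponential link is related to exponentiated gradient methods [17], and (3) is a clipped form of Crosier's cumulative sum test [18].

## III. Tracking Analysis

We first describe a scalar model that gives the optimal error, and prove two information inequalities. We then prove the lower bound and show how to attain it. All limits refer to a sequence of problems with $L\to\infty$. Information is measured in nats, and $A$ denotes the entire path $a(\cdot)$.

### A. An Equivalent Scalar Model

We assume the following, with $\Gamma>0$ fixed.

**(A1)** The taps $a_i(\cdot)$ are i.i.d. stationary processes with values in $[-1,1]$. Moreover, $E\|a(n)\|^2\le\Gamma\sigma^2$ and $\sigma\to\infty$.

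**(A2)** $E\|a(n+l)-a(n)\|^2\le\sigma^2l/\tau$ for all $l\ge1$, where the coherence time $\tau\to\infty$.

For $J>0$, let $Y(n)=a(n)+\sqrt J\,\zeta(n)$, $n\in\mathbb Z$, with $\zeta(n)$ i.i.d. $\mathcal N(0,I)$ and independent of $A$. Here each tap is observed separately. Let $\Xi_l(J)$ be the minimum mean square error (MMSE) of $a(0)$ given $Y(-l),\dots,Y(-1)$, and write $\Xi=\Xi_\infty$. The map $J\mapsto\sigma^2+\Xi(J)$ is nondecreasing and sends $[\sigma^2,(1+\Gamma)\sigma^2]$ into itself. It therefore has a largest fixed point
$$J_*=\sigma^2+\xi_*,\qquad \xi_*=\Xi(\sigma^2+\xi_*).\tag{4}$$
For attainability only, we also assume:

**(A3)** For every $\varepsilon>0$ there is a $T$ such that, for all large $L$ and all $J\in[\sigma^2,(2+\Gamma)\sigma^2]$, we have $\Xi_{\lceil T\tau\rceil}(J)\le\Xi(J)+\varepsilon\sigma^2$.

For a square integrable vector $h$, let $G_s=\sqrt s\,h+\mathcal N(0,I)$ with independent noise, and let $M(s)$ be the MMSE of $h$ given $G_s$. The I-MMSE relation [14] states that $I(h;G_s)=\frac12\int_0^sM$. Since $M$ is nonincreasing,
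$$\tfrac12sM(s)\le I(h;G_s)\le\tfrac12sM(0).\tag{5}$$

Put $\mathcal I(J)=I(A;Y(0)\mid Y(n),n<0)$. This equals $\lim_N N^{-1}I(A;Y(1),\dots,Y(N))$, so it is nonincreasing in $J$. By (5), $2J\mathcal I(J)$ lies between the filtering MMSE and the prediction MMSE $\Xi(J)$. By (A2), the square roots of these two errors differ by at most $\sigma/\sqrt\tau$. Hence, uniformly in $J$,
$$2J\,\mathcal I(J)=\Xi(J)-o(\sigma^2).\tag{6}$$

Two elementary facts are used repeatedly. First, $I(A;Z)\le E\,D(P_{Z|A}\|Q)$ for any law $Q$, where $D$ is relative entropy. Second, let $h$ be fixed, $e=h^Tx+v$ and $J=\operatorname{Var}(v)+\|h\|^2$. Then
$$e\sim\mathcal N(0,J),\qquad x\mid e\ \sim\ \mathcal N\big(eh/J,\ I-hh^T/J\big).\tag{7}$$
LMS-type updates use the mean in (7). We show next that a small memory can retain almost none of the information in the covariance.

### B. Two Information Inequalities

**Lemma 1.** *Let $P$ be a random orthogonal projection of rank at most $q$. For every $s>0$,*
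$$E\|Ph\|^2\le2\big(E\|h\|^2-M(s)\big)+\frac4s\big(q+I(h;P)\big).$$

*Proof.* Let $U=P(h+\sqrt{2/s}\,\zeta)$, with $\zeta$ a fresh standard Gaussian vector. Then $I(h;U\mid P)\le\frac s4E\|Ph\|^2$ and
$$E\|h-U\|^2\le E\|h\|^2-E\|Ph\|^2+2q/s .$$
Apply (5) to both sides of $I(h;G_s)\le I(h;P,U)+I(h;G_s\mid P,U)$. This gives
$$\tfrac s2M(s)\le I(h;P)+\tfrac s4E\|Ph\|^2+\tfrac s2\big(E\|h\|^2-E\|Ph\|^2\big)+q,$$
which is the claim. ∎

**Lemma 2.** *Let $A$ be any random element, $h$ a square integrable function of $A$, and $\sigma_1>0$. Given $A$, let the matrix $X$ have at most $m$ independent rows with law $\mathcal N\big(0,I-hh^T/(\sigma_1^2+\|h\|^2)\big)$. Let $Z$ be further data with $\iota=I(A;Z\mid X)<\infty$. If $S$ is a function of $(X,Z)$ with at most $2^B$ values, then for every $s>0$,*
$$I(A;S)\le\frac Bm+\iota+\frac m{\sigma_1^2}\left[E\|h\|^2-M(s)+\frac2s\Big(m+\iota+\frac{mE\|h\|^2}{2\sigma_1^2}\Big)\right].$$

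*Proof.* Draw $A_1,\dots,A_m$ independently from the conditional law of $A$ given $(X,Z)$, and let $h_1,\dots,h_m$ be the corresponding vectors. Each $(A_b,X,Z)$ has the law of $(A,X,Z)$. By conditional independence,
$$I(A_1,\dots,A_m;X,Z)\le B+\sum_bI(A_b;X,Z\mid S)=B+m\big[I(A;X,Z)-I(A;S)\big].$$
Therefore
$$I(A;S)\le\frac Bm+\iota+I(A;X)-\frac1mI(A_1,\dots,A_m;X).\tag{8}$$

Let $\gamma$ be the standard Gaussian law on matrices. The density of $X$ given $A$ with respect to $\gamma$ is
$$\Lambda_h(X)=\prod_{\text{rows }x}\big(1+\|h\|^2/\sigma_1^2\big)^{1/2}\exp\big(-(h^Tx)^2/2\sigma_1^2\big).$$
With $D_0=D(P_X\|\gamma)\ge0$, we have
$$I(A;X)=E\ln\Lambda_h(X)-D_0\le mE\|h\|^2/2\sigma_1^2.\tag{9}$$
Put $\Omega=\int\prod_b\Lambda_{h_b}\,d\gamma$. The inequality $D(Q\|\gamma)\ge E_Qf-\ln E_\gamma e^f$, with $f=\sum_b\ln\Lambda_{h_b}$, gives
$$I(A_1,\dots,A_m;X)\ge mE\ln\Lambda_h(X)-E\ln\Omega-D_0 .$$
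So the last two terms of (8) add up to at most $E\ln\Omega/m$.

Each row contributes to $\Omega$ the square root of
$$\prod_b\big(1+\|h_b\|^2/\sigma_1^2\big)\Big/\det\Big(I+\sum_bh_bh_b^T/\sigma_1^2\Big).$$
Let $P_b$ project onto the span of $h_1,\dots,h_{b-1}$. Then $(I+\sum_{c<b}h_ch_c^T/\sigma_1^2)^{-1}\succeq I-P_b$. By the matrix determinant lemma, the determinant is at least $\prod_b\big(1+(\|h_b\|^2-\|P_bh_b\|^2)/\sigma_1^2\big)$. Hence
$$\ln\Omega\le\frac m{2\sigma_1^2}\sum_b\|P_bh_b\|^2 .$$
Finally, $P_b$ and $h_b$ are independent given $(X,Z)$, so $I(h_b;P_b)\le I(A;X)+\iota$. Lemma 1 and (9) complete the proof. ∎

### C. A Lower Bound for All Filters with Limited Memory

In this subsection and the next, constants $C$ depend only on $\Gamma$.

**Theorem 1.** *Assume (A1), (A2) and $B=o(\tau^2)$. Then, uniformly over all $B$-bit filters,*
$$\xi\ge\xi_*-o(\sigma^2).$$

*Proof.* We construct an observer who knows the state of the filter and also a copy of $Y$ with $J=J_*$. The copy forces the observer to gain information at rate at least $\mathcal I(J_*)$. We show that such a rate is possible only if the observer's error is at least about $\xi_*$. The bound will hold even with $\liminf$ in the definition of $\xi$. By conditioning and Fatou's lemma, we may therefore take the filter to be deterministic.

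*1) The observer.* Fix $\delta\in(0,1/2)$ and $K=\lceil\delta^{-4}\rceil$. Choose $m\to\infty$ with $m=o(\tau)$ and $B=o(m^2)$. Terms $o(\cdot)$ may depend on $\delta$, but not on the filter or on time. Starting at $n_0\in\{0,\dots,m-1\}$, cut time into blocks of $m$ samples and frames of $K^2$ blocks. Let $\mathcal F_j$ be the observer's knowledge before block $j$. Initially it consists of $S(n_0)$ and of $Y(n)$, $n<n_0$, generated with independent noise.

Consider block $j$. Let $b$ be the system vector at the start of its frame, and $\bar a$ the average of $a(n)$ over the block. By (A2), $E\|a(n)-b\|^2=o(\sigma^2)$ in the block. Put
$$\hat b=E[b\mid\mathcal F_j],\qquad h=b-\hat b,\qquad \xi_j=E\|h\|^2\le\Gamma\sigma^2 .$$
Split $v=v'+v''$ into independent Gaussian parts of variances $\sigma_1^2=(1-\delta)\sigma^2$ and $\delta\sigma^2$. Then $d(n)=\hat b^Tx(n)+\tilde e(n)+Z(n)$, where
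$$\tilde e(n)=h^Tx(n)+v'(n),\qquad Z(n)=(a(n)-b)^Tx(n)+v''(n).$$

Write $J=\sigma_1^2+\|h\|^2$ and $\phi=\|\tilde e\|/J$, where $\tilde e\in\mathbb R^m$. Multiply the $m\times L$ regressor matrix by an orthogonal matrix, determined by $\tilde e$, whose first row is $\tilde e^T/\|\tilde e\|$. Call the first row of the product $g^T$ and the remaining rows $X$. By (7), given $(A,\mathcal F_j,\tilde e)$, the rows are independent,
$$g\sim\mathcal N(\phi h,\ I-hh^T/J),$$
and $X$ has the law required in Lemma 2.

Let $\theta_*=m/J_*$, $\hat\phi=m/\|\tilde e\|$ and $c=\min\{1-\delta,\sqrt{\theta_*}/\hat\phi\}$. With fresh randomness, draw
$$t\sim\mathcal N\big(\sqrt{\theta_*}(\bar a-\hat b)-c\phi h,\ (1-c^2)I+c^2hh^T/J\big).$$
Given $(A,\mathcal F_j)$, the vector $\bar Y=\hat b+(cg+t)/\sqrt{\theta_*}$ is then exactly $\mathcal N(\bar a,J_*I/m)$. Take fresh standard Gaussian vectors $\zeta(n)$ with block average $\bar\zeta$, and set
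$$Y(n)=\bar Y+a(n)-\bar a+\sqrt{J_*}\,(\zeta(n)-\bar\zeta).$$
In this way $(A,Y)$ has the law of Section III-A.

The observer is told $\tilde e$, $g$, $t$ and the differences $Y(n)-\bar Y$, in this order. Call the resulting knowledge $\mathcal G_j$. The observer is then told the state $S$ at the end of the block, and lastly a side observation $\sqrt{s_0}\,b+\mathcal N(0,I)$ with $s_0=\delta^2m/\sigma^2$. This defines $\mathcal F_{j+1}$.

*2) Regularity of the posterior.* Let $s=Ks_0\ge m/(\delta^2\sigma^2)$. Let $D_j$ be $\xi_j$ minus the MMSE of $h$ given $\mathcal G_j$ and $G_s$. The next $K$ side observations together form such a $G_s$. So $D_j\le\xi_j-\xi_{j+K}$ if block $j+K$ is in the same frame, and $D_j\le\Gamma\sigma^2$ always. Writing "avg" for the average over a frame, we obtain by telescoping
$$\operatorname{avg}D_j\le2\Gamma\sigma^2/K\le C\delta^4\sigma^2.\tag{10}$$

Let $\tilde b$ be the conditional mean of $b$ given the values of $Y$ before the frame. Then $\|b-\tilde b\|^2$ is a sum of independent terms in $[0,4]$, with mean $\xi_*$ and variance at most $4\xi_*$. The vector $f=\hat b-\tilde b$ is $\mathcal F_j$-measurable, and
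$$E\|f\|^2\le\xi_*,\qquad \|h\|^2\le\|b-\tilde b\|^2+2|h^Tf| .$$
Apply Lemma 1, conditionally on $\mathcal F_j$, to the projection $P$ onto $f$. It gives $E\|Ph\|^2\le2D_j+4/s$. By Cauchy–Schwarz and (10),
$$\operatorname{avg}E(J-J_*)_+\le\operatorname{avg}E(\|h\|^2-\xi_*)_+\le(C\delta^2+o(1))\sigma^2.\tag{11}$$

*3) The information gained in a block.* We bound the information about $A$ in each item, given everything told before it.

(a) The variable $\rho=\|\tilde e\|^2/(mJ)$ has law $\chi_m^2/m$ and is independent of $(A,\mathcal F_j)$. A sufficient statistic for $\tilde e$ is $\ln(J/\sigma^2)+\ln\rho$. It has bounded first absolute moment, so its differential entropy is at most $C$. The density of $\ln\rho$ is at most $C\sqrt m$. Thus $\tilde e$ gives $O(\ln m)$.

(b) Comparing with $\mathcal N(0,I)$, and using $E[\phi^2\mid h]=m/J$, we find that $g$ gives at most
$$\frac12E\Big[\phi^2\|h\|^2+\ln\frac J{\sigma_1^2}\Big]\le\frac m2\,\frac{\xi_j}{\sigma_1^2+\xi_j}+C .$$

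(c) Comparing with $\mathcal N(0,(1-c^2)I)$, where $1-c^2\ge\delta$, we find that $t$ gives at most
$$\frac1\delta E\big[(\sqrt{\theta_*}-c\phi)^2\|h\|^2+\theta_*\|\bar a-b\|^2+1\big].$$
Put $\phi_0=\sqrt{m/J}$, so that $\phi=\phi_0\sqrt\rho$ and $\hat\phi=\phi_0/\sqrt\rho$. By the choice of $c$,
$$|\sqrt{\theta_*}-c\phi|\le(\sqrt{\theta_*}-\phi_0)_++\delta\phi_0+|\hat\phi-\phi_0|+|\hat\phi-\phi| .$$
Given $h$, the last two terms have mean square $O(\phi_0^2/m)$. Also
$$\phi_0^2\|h\|^2\le m,\qquad(\sqrt{\theta_*}-\phi_0)_+^2\|h\|^2\le m(J-J_*)_+/J_* .$$
By (11), $t$ gives on average at most $(C\delta+o(1))m$.

(d) The differences $Y(n)-\bar Y$ give at most $\sum_nE\|a(n)-\bar a\|^2/2J_*=o(m)$.

(e) Given $\mathcal G_j$, the state $S$ is a function of $(X,Z)$. We apply Lemma 2 conditionally on $\mathcal G_j$ and take expectations. The mean of $\iota$ is at most $\sum_nE\|a(n)-b\|^2/(2\delta\sigma^2)=o(m)$. So $S$ gives at most $m(2D_j/\sigma^2+C\delta^2+o(1))$. By (10), this is $(C\delta^2+o(1))m$ on average.

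(f) The side observation gives at most $s_0\Gamma\sigma^2/2\le C\delta^2m$.

*4) Conclusion.* Take $N$ samples forming whole frames, and let $\bar\xi$ be the average of $\xi_j$ over them. The observer learns $Y$, and so gains at least $N\mathcal I(J_*)-B$ nats, where $B$ allows for $S(n_0)$. The chain rule, Step 3 and Jensen's inequality give
$$\mathcal I(J_*)-\frac BN\le\frac12\,\frac{\bar\xi}{\sigma^2+\bar\xi}+C\delta+o(1).\tag{12}$$
By (4) and (6), $2\mathcal I(J_*)=\xi_*/(\sigma^2+\xi_*)-o(1)$. Since $\bar\xi,\xi_*\le\Gamma\sigma^2$, it follows that $\liminf_N\bar\xi\ge\xi_*-(C\delta+o(1))\sigma^2$.

At the first sample $n$ of block $j$, the vector $w(n)$ is $\mathcal F_j$-measurable. By (A2), $E\|a(n)-w(n)\|^2\ge\xi_j-o(\sigma^2)$. Averaging over the $m$ choices of $n_0$ covers all samples. As $\delta$ is arbitrary, the theorem follows. ∎

Inequality (12) explains the bound. However large the SNR and the current error are, the observer gains at most about half a nat per sample.

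### D. Attainability of the Bound

**Theorem 2.** *Assume (A1)–(A3). For every $\varepsilon>0$ and all large $L$, there is a filter with $O(L\ln(L\sigma\tau))$ bits and $\xi\le\xi_*+C\varepsilon\sigma^2$. The constant in the memory bound may depend on $\varepsilon$.*

*Proof.* We may take $\varepsilon$ small. Let $T$ be given by (A3), and put $W=\lceil\varepsilon^2\tau\rceil$ and $l=\lceil T/\varepsilon^3\rceil$.

*1) An ideal filter.* Let $\bar a_j$ and $\bar Y_j$ be the averages of $a$ and $Y$ over the $j$th block of $W$ samples. Let $M_l$ be the MMSE of $\bar a_l$ given $\bar Y_1,\dots,\bar Y_l$. By (5), stationarity and data processing,
$$\frac{lW}{2J}M_l\le I(A;\bar Y_1,\dots,\bar Y_l)\le\frac1{2J}\sum_{n<lW}\Xi_n(J).$$
So $M_l\le\Xi(J)+C\varepsilon\sigma^2$ by (A3). By (A2), the same estimate predicts $a(n)$ throughout the next block with error at most $\Xi(J)+C_1\varepsilon\sigma^2$, where $C_1$ depends only on $\Gamma$.

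Put $\eta=(C_1+2)\varepsilon\sigma^2$, and define
$$J_0=(1+\Gamma)\sigma^2+\eta,\qquad J_t=\sigma^2+\Xi(J_{t-1})+\eta .$$
This sequence is nonincreasing and stays above $J_*$. By (6) and the monotonicity of $\mathcal I$, we have $\Xi(J_t)\le J_t\xi_*/J_*+o(\sigma^2)$. Since $\xi_*/J_*\le\Gamma/(1+\Gamma)$, there is a fixed $t_0$ with $J_{t_0}\le J_*+C\varepsilon\sigma^2$.

A *cycle* consists of stages $0,\dots,t_0$. Each stage has $l$ blocks, except the last, which has $\lceil t_0l/\varepsilon\rceil$. In stage $t$ the ideal filter observes $r_j=\bar a_j+\mathcal N(0,J_tI/W)$. Its next weight vector is the conditional mean of $\bar a_j$ given the observations so far in the cycle, projected onto the ball of radius $2\sqrt\Gamma\sigma$. Each cycle starts with $w=0$.

Call a block of stage $t$ *good* if the projection is inactive and the block average of $\|a(n)-w\|^2$ is at most $J_t-\sigma^2-\varepsilon\sigma^2$. Without the projection, this average has mean at most $J_t-\sigma^2-2\varepsilon\sigma^2$, and $E\|w\|^2\le\Gamma\sigma^2$. Both quantities are sums over independent taps and have variance $O(\sigma^2)$. A cycle has a bounded number of blocks, so all of them are good with probability $1-o(1)$.

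*2) The real filter.* The real filter uses as $r_j$ the vector $r$ of (2) plus artificial noise $\mathcal N(0,(J_t-V)_+I/W)$. Write $h(n)=a(n)-w$ and $J(n)=\sigma^2+\|h(n)\|^2$. The projection ensures that $EJ(n)^2\le C\sigma^4$. By Chebyshev's inequality, the probability that a block is good but $V>J_t-\varepsilon\sigma^2/2$ is $O(1/W)$.

Suppose that $V\le J_t-\varepsilon\sigma^2/2$. By (7), given $A$, the past and the errors in the block, $r_j$ is Gaussian with mean
$$\bar a_j+\frac1W\sum_n\Big(\frac{e(n)^2}{J(n)}-1\Big)h(n)$$
and covariance $(J_t/W)(I-H)$, where $H\succeq0$ and $\operatorname{Tr}H\le V/J_t\le1-\varepsilon/C$. In its relative entropy to the ideal observation, the covariance contributes at most $-\frac12\ln(1-\operatorname{Tr}H)=O(1)$. In a good block, the mean contributes on average at most $\sum_n\|h(n)\|^2/(WJ_t)\le1$.

Follow the real filter until a block is not good or $V$ is too large, and use ideal observations from then on. By the chain rule and convexity, the resulting law of $A$ and the $r_j$ in a cycle has relative entropy $O(1)$ to the ideal law. Events of ideal probability $o(1)$ therefore still have probability $o(1)$. Thus, with probability $1-o(1)$, the switch never occurs and all real blocks are good. The exceptional event adds $o(\sigma^2)$ to the mean error, since $EJ(n)^2\le C\sigma^4$. The early stages occupy at most a fraction $\varepsilon$ of each cycle. This gives the bound on $\xi$.

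*3) Word length.* The filter stores $O(L)$ numbers. Round them to precision $(L\sigma\tau)^{-C}$ and clip them at $(L\sigma\tau)^C$. The artificial noise has variance at least $\varepsilon\sigma^2/2W$, so rounding the sums in (2) changes the law of $r_j$ by $o(1)$ in total variation. Each tap's conditional mean is Lipschitz in each stored observation, with constant $W/\sigma^2$. Rounding the stored observations therefore changes the errors in Step 1 by $o(\sigma^2)$. ∎

### E. Sparse Systems and the Half-Nat Threshold

For the birth–death model, define
$$\Phi(x)=\int b^2\big(1-e^{-2Rx/b^2}\big)\,\pi(db).$$
This function is bounded, increasing and strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=2R$. So there is a unique $u>0$ with
$$u=\Phi(\nu+u).\tag{13}$$

**Corollary 1.** *Under (1), let $\xi_{\rm opt}$ be the infimum of the steady state EMSE over all $B$-bit filters.*

1. *If $B=o(k^2\ell^2)$, then $\xi_{\rm opt}\ge(u-o(1))k$.*
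2. *If $B/(L\ln L)\to\infty$, then $\xi_{\rm opt}\le(u+o(1))k$.*
3. *As $\nu\to0$, we have $u\to0$ if and only if $R\le1/2$. For $R<1/2$, the misadjustment $u/\nu$ tends to $2R/(1-2R)$.*

*The two conditions on $B$ are compatible whenever $k\ge\sqrt L$.*

*Proof.* Assumptions (A1) and (A2) hold with $\Gamma=2/\nu$ and $\tau=\sigma^2/(2\alpha k)$, which is of order $k\ell$. We show that $\Xi(xk)/k\to\Phi(x)$ for $x>0$.

Put $J=xk$ and $n_b=2\ell J/b^2$. The *age* of an active tap is the time since its last draw. It is geometric and independent of the amplitude $b$, and it is below $n_b$ with limiting probability $1-e^{-2Rx/b^2}$. Fix a small $\varepsilon$ and a large $T$, and consider one tap over the window of the last $Tk\ell$ samples.

For the lower bound, reveal the tap's path before the window. Suppose that the tap is active, with amplitude $b$ and age at most $\min\{(1-\varepsilon)n_b,Tk\ell\}$. With conditional probability $1-O(p)$, it was zero in the window before its birth. We bound the posterior probability that it is active.

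Paths with two or more nonzero draws in the window have prior probability $O(p^2)$. By Markov's inequality, their posterior probability is at most $\sqrt p$ outside an event of probability $o(p)$. The other paths that end in an active state have total prior probability at most $p$. Each equals some $c\in[-1,1]$ on a final interval. Since $cb-c^2/2\le b^2/2$, its log-likelihood ratio against the zero path is at most
$$(1-\varepsilon)\ell+J^{-1/2}\max_{l\le Tk\ell}\Big|\sum_{n=-l}^{-1}\zeta_i(n)\Big|=(1-\varepsilon)\ell+O_P(\sqrt\ell).$$
The zero path has prior probability $1-O(p)$. So the posterior mean tends to zero in probability, and the squared error tends to $b^2$. Letting $T\to\infty$ and $\varepsilon\to0$ gives $\liminf\Xi(xk)/k\ge\Phi(x)$.

For the upper bound, let $n_1=\lceil\varepsilon k\ell\rceil$. Raise an alarm if, for some multiple $l$ of $n_1$ within the window, the sum of the last $l$ observations exceeds $\sqrt{2\ell lJ}$ in magnitude. After an alarm, output the average of the last $n_1$ observations, clipped to $[-1,1]$. Otherwise output zero. There are three cases.

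- A tap that is zero throughout the window causes an alarm with probability $O(p/\sqrt\ell)=o(p)$.
- A change in the last $n_1$ samples has probability $O(\varepsilon p)$.
- The remaining paths have probability $O(p)$. On them the average is consistent, so the error tends to zero unless an active tap raises no alarm. An alarm occurs with probability tending to one if both the age and $Tk\ell$ exceed $(1+\varepsilon)n_b+n_1$.

The total error divided by $k$ is therefore asymptotically at most $\Phi(x)$, plus a term that vanishes as $\varepsilon\to0$ and $T\to\infty$.

The functions $\Xi_l$ are monotone and $\Phi$ is continuous, so these estimates are uniform for $x$ in compact subsets of $(0,\infty)$. This proves (A3) and $\xi_*/k\to u$. Theorems 1 and 2 give parts 1 and 2. Part 3 follows from (13), strict concavity and $\Phi'(0)=2R$. Lastly, $\sqrt L\le k=o(L)$ implies $k\ell\ge\frac12\sqrt L\ln L$, so $L\ln L=o(k^2\ell^2)$. ∎

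The threshold $R=1/2$ does not depend on the amplitude law. Above it, a fixed fraction of the system's energy remains unidentified by every filter with $o(k^2\ell^2)$ bits, however small the fixed noise level $\nu$ is.

### F. Optimality of the Proposed Algorithm

For active taps $\pm1$, equation (13) becomes
$$u=1-e^{-2R(\nu+u)}.\tag{14}$$
In this subsection, constants $C$ depend only on $\nu$ and $R$.

**Theorem 3.** *Assume (1) with active taps $\pm1$, and let $\ln L=o(W)$ and $W\le k$. There is a constant $C_\varepsilon$, depending on $\varepsilon$, $\nu$ and $R$, such that for all large $L$ and every initial state, the algorithm (2)–(3) satisfies*
$$E\|a(n)-w(n)\|^2\le(u+C\varepsilon)k\qquad\text{for all }n\ge C_\varepsilon k\ln(L/k).$$
*The same holds with words of $O(\ln L)$ bits.*

*Proof.* Put $\lambda=1-2\varepsilon$ and $\xi(n)=\|a(n)-w(n)\|^2$. The projection gives $\xi(n)\le2\|a(n)\|^2+4k$, so $E\xi(n)^2\le Ck^2$. Fix $n\ge C_0k\ell$, and call the preceding $C_0k\ell$ samples the window. Sums over blocks refer to complete blocks, and all estimates are uniform in $n$.

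*1) The recursion of one tap.* In each block, $\rho=W^{-1}\sum e(n')^2/(\sigma^2+\xi(n'))$ has law $\chi_W^2/W$. Let $\mathcal E$ be the event that $|\rho-1|\le\varepsilon/4$ and $\|a\|^2\le2k$ throughout the window and at time $n$. Chernoff bounds give $P(\mathcal E)\to1$. On $\mathcal E$ we have $W/(Ck)\le\theta\le CW/k$. We take $C_0$ so large that $\sum\theta\ge25\ell$ on each half of the window. The sum over the whole window is at most $C\ell$.

By (7), in a block in which tap $i$ is constant,
$$\theta r_i=\theta(a_i+\beta)+\omega,\qquad \beta=(a_i-w_i)(\rho-1).$$
Given $A$, the past and the errors in the block, $\omega$ is centered Gaussian with variance at most $\theta$. On $\mathcal E$ we have $|\beta|\le\varepsilon/2$. We use only $|\beta|\le\varepsilon$, so rounding errors of size $L^{-C}$ can be absorbed in $\beta$. Overflow beyond $L^C$ has probability $o(1)$. In a block in which the tap changes, $|\theta r_i-\omega|\le C$.

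Let $y'$ be the updated value of $y=y_i$. Then (3) gives
$$y'_+\le\big(y_++\omega-\lambda\theta/2\big)_+\quad\text{if }a_i\le0,\tag{15}$$
$$y'\ge\min\{y_{\max},\ y+\omega+\lambda\theta/2\}\quad\text{if }a_i=1,\tag{16}$$
together with their mirror images.

*2) Taps that are zero throughout the window.* The partial sums of $\omega$ form a Brownian motion sampled at times whose increments are at most $\theta$. The supremum of a Brownian motion with drift $-\lambda/2$ is exponential with rate $\lambda$. Split the starting time into $O(\ell)$ unit intervals, on each of which the oscillation has Gaussian tails. For $z>0$ this gives
$$P\Big(\mathcal E,\ \text{some run of blocks has }\sum(\omega-\lambda\theta/2)\ge z\Big)\le C\ell e^{-\lambda z}.$$

By (15), the final $y_+$ is at most the largest such sum (or zero), unless the sum over the whole window exceeds $-y_{\max}$. The supermartingale $\exp\sum(\lambda\omega/2-\lambda^2\theta/8)$ shows that this exception has probability at most $p^2$ on $\mathcal E$. The same holds for $y_-$. Since $\psi(y)^2\le\delta_g^\lambda e^{\lambda|y|}$ and $|y|\le y_{\max}$,
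$$E[\psi(y)^2;\mathcal E]\le C\ell^2p^{(1+4\varepsilon)(1-2\varepsilon)}+2p^2=o(p).$$
These taps contribute $o(k)$ in total.

*3) The other taps.* Their expected number is $O(k)$. By Doob's inequality and $p\to0$, all but $o(k)$ of them, in expectation on $\mathcal E$, have one active period and satisfy $|\sum\omega|\le\ell^{2/3}$ over every run of blocks. Consider such a tap, with active value $+1$.

If it died at least $C\varepsilon k\ell$ samples ago, then $\sum\theta\ge3\varepsilon\ell$ since its death. By (15) and its mirror image, $|y|\le y_{\max}-\frac32\lambda\varepsilon\ell+\ell^{2/3}$. Hence $\psi(y)=o(1)$.

Suppose instead that it has been active for the last $n_2\le C_0k\ell/2$ samples, and that
$$\sum\theta\ge2y_{\max}/\lambda\quad\text{over these samples}.\tag{17}$$
The mirror image of (15) gives $y\ge-\ell^{2/3}-C$ in the second half of the window. Then (16) gives a final value $y\ge y_{\max}-2\ell^{2/3}-C$. Hence $\psi(y)=1$.

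It remains to count the recently dead taps and the active taps younger than $n_2$. Both counts are binomial. On $\mathcal E$ the projection does not increase the error. Thus, outside an event of probability $o(1)$, (17) implies
$$\xi(n)\le k\big(1-e^{-\alpha n_2}+C\varepsilon\big).\tag{18}$$

*4) Iteration.* Suppose that $E(\xi(n)-u'k)_+=o(k)$ uniformly for $n\ge n_3$, where $u'\le8$. This is true for $u'=8$ and $n_3=0$. Take
$$n_2=\big\lceil(2y_{\max}/\lambda)(\nu+u'+\varepsilon)k\big\rceil+2W,$$
which is at most $C_0k\ell/2$ if $C_0$ is large enough. For $n\ge n_3+C_0k\ell$, the average of $e^2$ over the complete blocks among the last $n_2$ samples is at most $(\nu+u'+\varepsilon)k$ with probability $1-o(1)$. As $\theta=W/V$, Jensen's inequality then gives (17).

By (18) and $E\xi(n)^2\le Ck^2$, the hypothesis holds from time $n_3+C_0k\ell$ with $u'$ replaced by $\Phi(\nu+u')+C\varepsilon$. For $u'\ge u$, concavity gives
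$$\Phi(\nu+u')-u\le\frac u{\nu+u}\,(u'-u).$$
A number of iterations depending only on $\varepsilon$, $\nu$ and $R$ therefore brings $u'$ below $u+C\varepsilon$. ∎

For $k\ge\sqrt L$, the proposed algorithm belongs to the class in part 1 of Corollary 1. In this model, a proportionate gain and a zero attractor thus achieve, up to $C\varepsilon k$, the smallest EMSE of any filter with $o(k^2\ell^2)$ bits.

## IV. Numerical Illustration and Remarks

The table lists the optimal normalized EMSE $u$ for $\pm1$ active taps. The entries are solutions of the limiting equation (14), not simulation results.

| SNR $1/\nu$ | $R=0.25$ | $R=0.5$ | $R=0.75$ | $R=1$ |
|---|---|---|---|---|
| 20 dB | 0.0099 | 0.13 | 0.60 | 0.80 |
| 30 dB | 0.0010 | 0.044 | 0.58 | 0.80 |

Below the threshold, 10 dB more SNR lowers the EMSE by about 10 dB. At the threshold the gain is about 5 dB, and above it there is almost none.

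The results are asymptotic and rely on independent white regressors. With a tapped delay line, a long record of regressors can be stored in $O(L)$ words, so the argument of Theorem 1 does not carry over. We have not shown that the memory range $o(\tau^2)$ is the largest possible, and we make no optimality claim for the original recursion of [4].

## References

[1] D. L. Duttweiler, "Proportionate normalized least-mean-squares adaptation in echo cancelers," *IEEE Trans. Speech Audio Process.*, vol. 8, 2000.

[2] J. Benesty and S. L. Gay, "An improved PNLMS algorithm," *Proc. IEEE ICASSP*, 2002.

[3] Y. Chen, Y. Gu, and A. O. Hero, "Sparse LMS for system identification," *Proc. IEEE ICASSP*, 2009.

[4] R. L. Das and M. Chakraborty, "Zero attracting PNLMS algorithm and its convergence in mean," arXiv:1507.02921, 2015.

[5] P. Loganathan, E. A. P. Habets, and P. A. Naylor, "Performance analysis of IPNLMS for identification of time-varying systems," *Proc. IEEE ICASSP*, 2010.

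[6] M. Opper, "A Bayesian approach to on-line learning," in *On-Line Learning in Neural Networks*, D. Saad, Ed., Cambridge Univ. Press, 1998.

[7] P. V. Rossi, Y. Kabashima, and J. Inoue, "Online compressed sensing," arXiv:1509.05108, 2015.

[8] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705, 2017.

[9] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] T. Gao, M. Akrout, F. Bellili, and A. Mezghani, "Time-varying wireless channel tracking with online parameter learning via the birth-death-drift model," arXiv:2606.24727, 2026.

[11] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *Proc. COLT*, 2015.

[12] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *Proc. ACM STOC*, 2019.

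[13] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, 1997.

[18] R. B. Crosier, "A new two-sided cumulative sum quality control scheme," *Technometrics*, vol. 28, 1986.
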